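# Descent and error bounds of regularized gap functions for stable variational inequalities with continuous nonmonotone maps

Claude

*Autonomous unpublished manuscript*

**Abstract** For a strongly monotone, locally Lipschitz map $F$ on a closed convex set $P\subset R^n$, Ng and Tan proved that the square root of the regularized gap function decreases at a uniform rate away from the solution, and hence gives a global error bound. We extend both conclusions to continuous maps that need be neither locally Lipschitz nor monotone, measuring the rate by the strong slope. We assume that solutions on translates of $P$ are uniformly Lipschitz in the right-hand side, and that $F$ plus some multiple of the identity is monotone. The resulting constant is best possible for all values of the parameters. The first assumption alone gives a slope inequality that rules out nonglobal local minimizers. If $F$ is locally Lipschitz on $R^n$, and $P$ is bounded or $F$ is $C^1$, this assumption is also necessary for that inequality to hold for all translates and right-hand sides.

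**Keywords** Variational inequality problem · Regularized gap function · Strong slope · Error bound · Brouwer degree

**Mathematics Subject Classification** 49J40 · 49J52 · 47H11 · 90C33

## 1 Introduction

Let $P\subset R^n$ be nonempty, closed and convex, and let $F:P\to R^n$ be continuous. The variational inequality problem VIP$(F,P)$ asks for $x^*\in P$ with
$$\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in P.\tag{1}$$
For $\gamma>0$, its solutions are the zeros of Fukushima's regularized gap function [7]
$$f_\gamma(\tau):=\max_{p\in P}\Big\{\langle F(\tau),\tau-p\rangle-\frac\gamma2\|p-\tau\|^2\Big\},\qquad\tau\in P.\tag{2}$$
We write the maximizer as $\tau+\omega(\tau)$. The function $f_\gamma$ is nonnegative but in general nonconvex. One therefore wants to know whether it can be decreased locally at every nonsolution, and whether it controls the distance to the solution. See [5] for background.

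The classical answers assume that
$$\langle F(x)-F(y),x-y\rangle\ge\sigma\|x-y\|^2\quad\forall x,y\in P\tag{3}$$
with $\sigma=\lambda>0$, that is, strong monotonicity. Smooth maps were treated in [8, 18, 19, 20]. For locally Lipschitz $F$, Ng and Tan [13, Theorem 2] proved that, for $\tau\in P\setminus\{x^*\}$,
$$\overline f_\gamma^{\uparrow}\Big(\tau,\frac{\omega(\tau)}{\|\omega(\tau)\|}\Big)\le-2\iota\sqrt{f_\gamma(\tau)},\qquad\iota\|\tau-x^*\|\le\sqrt{f_\gamma(\tau)}.\tag{4}$$
Here $\iota^2=\min\{\lambda/4,\lambda^2/(2\gamma)\}$, and $\overline f_\gamma^\uparrow$ is the Clarke–Rockafellar derivative of $f_\gamma$ extended by $+\infty$ outside $P$.

Results of this kind for nonmonotone problems have relied on derivatives or on special structure. Kanzow and Fukushima [9] studied the related D-gap function for smooth maps on boxes. Li and Ng [10] and Li, Meng and Yang [11] obtained error bounds for D-gap functions of locally Lipschitz maps under conditions on Jacobians. In [11], uniform positivity of the Jacobian along a residual direction also yields a Kurdyka–Łojasiewicz inequality. Dinh and Pham [4] treated polynomial data, and Zhao, Zhu and Zhang [21] analysed proximal gradient descent on $f_\gamma$ for smooth nonmonotone maps.

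We use a condition that involves no derivatives. Let $N(p)$ denote the normal cone to $P$ at $p$.

**Definition 1** A map $F$ is *$P$-expansive with modulus $\lambda>0$* on a set $E$ if
$$\|F(x)-F(y)+\nu-\nu'\|\ge\lambda\|x-y\|\tag{5}$$
whenever $x,y\in E$, $p,p'\in P$, $p-p'=x-y$, $\nu\in N(p)$ and $\nu'\in N(p')$. Unless stated otherwise, $E=P$.

In (5), $x$ and $y$ solve variational inequalities on the same translate $P+(x-p)$, with right-hand sides $F(x)+\nu$ and $F(y)+\nu'$. So (5) is a global version, uniform over translates, of the Lipschitz estimate in Robinson's strong regularity [16]. It holds for strongly monotone maps, for uniform P-functions on products of convex sets, and for coherently oriented affine problems on polyhedra. It also survives small Lipschitz perturbations.

Our central result, Theorem 1, states that every continuous $P$-expansive map satisfies
$$|\nabla f_\gamma|(\tau)\ge\lambda\|\omega(\tau)\|\quad\forall\tau\in P,\tag{6}$$
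where $|\nabla f_\gamma|$ is the strong slope on $P$. If (3) also holds for some real $\sigma\le\lambda$, possibly negative, Theorem 3 gives
$$|\nabla\sqrt{f_\gamma}|(\tau)\ge\kappa,\qquad\kappa\|\tau-x^*\|\le\sqrt{f_\gamma(\tau)}\qquad\forall\tau\in P\setminus\{x^*\},\tag{7}$$
with an explicit and optimal $\kappa=\kappa(\lambda,\sigma,\gamma)$. For $\sigma=\lambda$ we recover (4) itself, without Lipschitz continuity and with a constant that exceeds $\iota$ whenever $\gamma<2\lambda$.

In general the slope cannot be replaced by the Clarke–Rockafellar derivative. Example 1 satisfies all our assumptions, yet its gap function is Clarke stationary at a nonsolution. Our proof therefore avoids generalized Jacobians. It differentiates the gap function with respect to the right-hand side of the problem, in which it is always smooth, and applies degree theory to the resulting gradient flow. For other uses of degree theory in variational inequalities, see [5, 12].

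Section 2 collects preliminaries, and Sect. 3 contains the degree argument. In Sect. 4 we prove (6), together with a converse for locally Lipschitz maps on $R^n$ when $P$ is bounded or $F$ is $C^1$. Section 5 proves (7) and its sharpness. Section 6 applies it to a method of Armijo type.

## 2 Notation and preliminary results

Let $B$ be the closed unit ball and $\Pi$ the projection onto $P$. The strong slope [3] of a continuous function $h:P\to R$ is
$$|\nabla h|(\tau):=\limsup_{y\to\tau,\ y\in P\setminus\{\tau\}}\frac{\max\{h(\tau)-h(y),0\}}{\|y-\tau\|},$$
with value $0$ if $P=\{\tau\}$. Let $\overline h$ equal $h$ on $P$ and $+\infty$ elsewhere. Its Clarke–Rockafellar derivative is
$$\overline h^\uparrow(\tau,v):=\lim_{\varepsilon\downarrow0}\ \limsup_{P\ni y\to\tau,\ t\downarrow0}\ \inf_{\|u-v\|\le\varepsilon}\frac{\overline h(y+tu)-h(y)}t.$$
This is positively homogeneous in $v$. Taking $y=\tau$ shows that
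$$|\nabla h|(\tau)\ge-\overline h^\uparrow(\tau,v)\quad\text{if }\|v\|=1.\tag{8}$$

Robinson's normal map [17] is $\Phi(z):=F(\Pi z)+z-\Pi z$. The solutions of VIP$(F-q,P)$ are the points $\Pi z$ with $\Phi(z)=q$.

**Lemma 1**

(i) *Let $P=P_1\times\dots\times P_m$, and suppose that $\max_i\langle F_i(x)-F_i(y),x_i-y_i\rangle\ge\lambda\|x-y\|^2$ on $P$. Then $F$ is $P$-expansive with modulus $\lambda$. The case $m=1$ is strong monotonicity.*

(ii) *If $F$ is $P$-expansive with modulus $\lambda$ and $G$ is $\ell$-Lipschitz with $\ell<\lambda$, then $F+G$ is $P$-expansive with modulus $\lambda-\ell$.*

(iii) *If $F$ is continuous and $P$-expansive with modulus $\lambda$, then $\Phi$ is a homeomorphism of $R^n$. Each VIP$(F-q,P)$ has exactly one solution, which is $1/\lambda$-Lipschitz in $q$. For affine $F$, this last property is equivalent to (5).*

(iv) *Let $P=R^2_+$ and $\alpha,d>0$. The matrix $\begin{pmatrix}\alpha&b\\0&d\end{pmatrix}$ is $P$-expansive with modulus $\big((1+|b|/d)/\alpha+1/d\big)^{-1}$.*

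*Proof* In the notation of Definition 1, put $v=x-y$ and $e=F(x)-F(y)+\nu-\nu'$. On a product set, monotonicity of the normal cones gives $\langle\nu_i-\nu_i',v_i\rangle\ge0$ for every $i$. In (i), some $i$ therefore satisfies $\lambda\|v\|^2\le\langle e_i,v_i\rangle\le\|e\|\|v\|$. In (iv), the same observation gives $d|v_2|\le\|e\|$ and $\alpha|v_1|\le\|e\|+|b||v_2|$. Assertion (ii) is the triangle inequality.

For (iii), we have
$$\|\Phi(z)-\Phi(z')\|\ge\lambda\|\Pi z-\Pi z'\|,\qquad z=\Phi(z)-F(\Pi z)+\Pi z.\tag{9}$$
Thus $\Phi$ is injective, and $(z_k)$ converges whenever $(\Phi(z_k))$ does. The range of $\Phi$ is therefore closed, and it is open by invariance of domain. So $\Phi$ is a homeomorphism of $R^n$, and (9) gives the Lipschitz estimate. If $F$ is affine, then $F(x)-F(y)=F(p)-F(p')$, so (5) is that estimate for the right-hand sides $F(p)+\nu$ and $F(p')+\nu'$. □

By (iii) and Robinson's theorem [17], an affine map on a polyhedron $P$ is $P$-expansive for some modulus exactly when its normal map is coherently oriented.

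We now let the right-hand side vary. For $x\in P$ and $q\in R^n$, put
$$g(x,q):=\max_{p\in P}\Big\{\langle F(x)-q,x-p\rangle-\frac\gamma2\|p-x\|^2\Big\},\qquad\omega(x,q):=\Pi\Big(x-\frac{F(x)-q}\gamma\Big)-x.$$
Both functions are continuous, $g(x,0)=f_\gamma(x)$, and $\omega(x,0)=\omega(x)$.

**Lemma 2** *The function $g(x,\cdot)$ is convex and differentiable, and its gradient $\omega(x,\cdot)$ is $1/\gamma$-Lipschitz. Moreover,*
$$q-F(x)-\gamma\omega(x,q)\in N(x+\omega(x,q)),\qquad g(x,q)\ge\frac\gamma2\|\omega(x,q)\|^2,\tag{10}$$
*and $g(x,q)=0$ if and only if $q\in F(x)+N(x)$.*

*Proof* The function $g(x,\cdot)$ is a maximum of affine functions with the unique maximizer $x+\omega(x,q)$. Danskin's theorem and the nonexpansiveness of $\Pi$ give the first assertion. Write $\omega=\omega(x,q)$ and $\nu=q-F(x)-\gamma\omega$. The inclusion in (10) characterizes the projection. It gives $\langle\nu,\omega\rangle\ge0$, because $x\in P$. The remaining claims follow from $g(x,q)=\frac\gamma2\|\omega\|^2+\langle\nu,\omega\rangle$. □

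The next lemma says that the gradients belonging to two nearby distinct points stay apart, uniformly in $q$. Fix $x_0$ in the relative interior of $P$ and $r_0>0$ with $(x_0+2r_0B)\cap\operatorname{aff}P\subset P$.

**Lemma 3** *Let $F$ be continuous and $P$-expansive. Let $\tau\in P$, and let $Y\subset P\cap(\tau+r_0B)$ be compact with $\tau\notin Y$. Then there is $c>0$ such that*
$$\|\omega(x,q)-\omega(\tau,q)\|\ge c\quad\forall x\in Y,\ q\in R^n.$$

*Proof* Otherwise there are $x_k\to x$ in $Y$ and $q_k\in R^n$ with $\delta_k:=\omega(x_k,q_k)-\omega(\tau,q_k)\to0$. Put $p_k=x_k+\omega(x_k,q_k)$ and $p_k'=\tau+\omega(\tau,q_k)$. By (10), there are $\nu_k\in N(p_k)$ and $\nu_k'\in N(p_k')$ with
$$F(x_k)-F(\tau)+\nu_k-\nu_k'=-\gamma\delta_k,\qquad p_k-p_k'=x_k-\tau+\delta_k.\tag{11}$$
Let $\theta_k=\|\delta_k\|/r_0+1/k$ and define
$$\tau_k'=(1-\theta_k)\tau+\theta_kx_0,\qquad x_k'=(1-\theta_k)x_k+\theta_k\big(x_0+x_k-\tau+\delta_k/\theta_k\big).$$
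The vector $x_k-\tau+\delta_k/\theta_k$ is parallel to $\operatorname{aff}P$ and has norm at most $2r_0$. Hence both points lie in $P$ for large $k$. Also $x_k'\to x$, $\tau_k'\to\tau$ and $x_k'-\tau_k'=p_k-p_k'$. By (5), (11) and continuity,
$$\lambda\|x_k'-\tau_k'\|\le\|F(x_k')-F(\tau_k')+\nu_k-\nu_k'\|\to0.$$
So $x=\tau$, a contradiction. □

We use the standard properties of the Brouwer degree [6]. In particular, an injective continuous map has degree $\pm1$ at each point of its image. For a Lipschitz map, the degree at almost every point is the sum of the signs of the Jacobian determinants at its preimages. The following two known results are needed only for Theorem 2.

**Proposition 1**

(i) [14, Sect. 5.3] *Let $H:R^n\to R^n$ be a local homeomorphism. Suppose that every continuous path $z:[0,b)\to R^n$, with $0<b\le1$ and $H\circ z$ affine, has a limit as $t\uparrow b$. Then $H$ is a homeomorphism onto $R^n$.*

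(ii) (Reshetnyak [15]) *A Lipschitz map from an open ball of $R^m$ into $R^m$ is open if its Jacobian determinant is bounded below by a positive constant almost everywhere.*

## 3 Local minimizers

**Proposition 2** *Let $F$ be continuous and $P$-expansive. If $\tau\in P$ and $f_\gamma(\tau)>0$, then every neighbourhood of $\tau$ contains a point $x\in P$ with $f_\gamma(x)<f_\gamma(\tau)$.*

The idea is that each $x$ has a smaller gap than $\tau$ for some right-hand side, namely one for which $x$ is the solution. We move that right-hand side so that the advantage of $x$ increases. A degree computation shows that one of these paths reaches the origin.

*Proof* Fix $r\in(0,r_0]$. Put
$$X=P\cap(\tau+rB),\qquad Y=\{x\in X:\|x-\tau\|\ge r/2\},\qquad b=\max_X\|F\|,$$
and take $c$ from Lemma 3. Define $\Delta(x,q):=g(\tau,q)-g(x,q)$. For $z\in R^n$, let $t\mapsto Q(t,z)$ solve
$$\dot q=\omega(\tau,q)-\omega(\Pi z,q)=\nabla_q\Delta(\Pi z,q),\qquad q(0)=\Phi(z).$$
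The vector field is continuous in $(z,q)$ and $2/\gamma$-Lipschitz in $q$. So $Q$ is defined and continuous on $[0,\infty)\times R^n$.

Since $g(\Pi z,\Phi(z))=0$, we have $\Delta(\Pi z,Q(0,z))\ge0$. If $\Pi z\in Y$, then $\|\dot q\|\ge c$, and therefore
$$\Delta(\Pi z,Q(t,z))\ge\int_0^t\|\dot q\|^2\ge\max\big\{c^2t,\ c\|Q(t,z)-\Phi(z)\|\big\}.\tag{12}$$

Let $K$ be the segment joining $0$ and $F(\tau)$. Since $g\ge0$, $g(\tau,F(\tau))=0$ and $g(\tau,\cdot)$ is convex,
$$\Delta(x,F(\tau))\le0,\qquad\Delta(x,q)\le f_\gamma(\tau)\qquad\forall x\in P,\ q\in K.\tag{13}$$
Choose $T>f_\gamma(\tau)/c^2$ and $R>2b+f_\gamma(\tau)/c$. The set
$$\Omega:=\{z:\|\Pi z-\tau\|<r,\ \|z-\Pi z\|<R\}$$
is bounded and open, and it contains $\tau$. For $z\in\overline\Omega$ and $s\in[0,1]$, put
$$\theta(z):=T\max\Big\{0,\frac{2\|\Pi z-\tau\|}r-1\Big\},\qquad M_s(z):=Q(s\theta(z),z).$$
Then $M_0=\Phi$, and $\theta(z)>0$ implies $\Pi z\in Y$.

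We first show that $M_s(z)=F(\tau)$ forces $z=\tau$. If $s\theta(z)>0$, then (12) gives $\Delta(\Pi z,F(\tau))>0$, contrary to (13). If $s\theta(z)=0$, then $\Phi(z)=F(\tau)=\Phi(\tau)$, and $z=\tau$ by Lemma 1(iii). Homotopy invariance and the injectivity of $\Phi$ now give
$$\deg(M_1,\Omega,F(\tau))=\deg(\Phi,\Omega,\Phi(\tau))=\pm1.\tag{14}$$

Next we show that $M_1(\partial\Omega)$ misses $K$. Suppose that $z\in\overline\Omega$ and $M_1(z)\in K$. Then
$$\theta(z)\le f_\gamma(\tau)/c^2<T,\qquad\|M_1(z)-\Phi(z)\|\le f_\gamma(\tau)/c.$$
These inequalities are trivial if $\theta(z)=0$, and follow from (12) and (13) otherwise. The first gives $\|\Pi z-\tau\|<r$. Since $K\subset bB$, the second gives
$$\|z-\Pi z\|\le\|\Phi(z)\|+b\le2b+f_\gamma(\tau)/c<R.$$
Thus $z\in\Omega$, as required.

The degree of $M_1$ is therefore constant along $K$, and (14) provides $z\in\Omega$ with $M_1(z)=0$. Let $x=\Pi z$, so that $\|x-\tau\|<r$. If $\theta(z)=0$, then $\Phi(z)=0$ and $f_\gamma(x)=0<f_\gamma(\tau)$. If $\theta(z)>0$, then (12) gives $f_\gamma(\tau)-f_\gamma(x)=\Delta(x,0)>0$. □

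## 4 Slopes of regularized gap functions

Applying Proposition 2 to a perturbation of $F$ makes it quantitative.

**Theorem 1** *Let $F$ be continuous and $P$-expansive with modulus $\lambda$, and let $\gamma>0$. Then $|\nabla f_\gamma|(\tau)\ge\lambda\|\omega(\tau)\|$ for every $\tau\in P$.*

*Proof* We may assume $\omega(\tau)\ne0$, so that $f_\gamma(\tau)>0$. Let $u=\omega(\tau)/\|\omega(\tau)\|$ and $0<\ell<\lambda$. By Lemma 1(ii), the map $x\mapsto F(x)-\ell\|x-\tau\|u$ is $P$-expansive. Its regularized gap function is $g(x,\ell\|x-\tau\|u)$, which equals $f_\gamma(\tau)$ at $\tau$.

Proposition 2 and the gradient inequality for $g(x,\cdot)$ give points $x_k\to\tau$ in $P\setminus\{\tau\}$ with
$$f_\gamma(\tau)>g(x_k,\ell\|x_k-\tau\|u)\ge f_\gamma(x_k)+\ell\|x_k-\tau\|\langle u,\omega(x_k)\rangle.$$
Since $\omega$ is continuous, $|\nabla f_\gamma|(\tau)\ge\ell\|\omega(\tau)\|$. Let $\ell\uparrow\lambda$. □

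The Clarke–Rockafellar derivative can miss this descent.

**Example 1** Let $P=R^2_+$ and $\bar x=(1,1)$. Define
$$A(s)=\begin{pmatrix}1&2\max\{\sin s,0\}\\2\max\{-\sin s,0\}&1\end{pmatrix},\qquad s(x)=\tfrac1{16}\log\|x-\bar x\|,$$
$$F(x)=A(s(x))(x-\bar x)+\gamma(1,-1),\qquad F(\bar x)=\gamma(1,-1).$$
Each $A(s)$ is monotone and triangular. By Lemma 1(iv), after exchanging the coordinates if necessary, it is $P$-expansive with modulus $1/4$. The map $A(\cdot)$ is $2$-Lipschitz, and $t\log(t'/t)\le t'-t$ for $0<t\le t'$. Hence, if $x\ne\bar x$ and $\|y-\bar x\|\le\|x-\bar x\|$,
$$\|F(x)-F(y)-A(s(x))(x-y)\|\le\tfrac18\|x-y\|.$$
So $F$ is Lipschitz, is $P$-expansive with modulus $1/8$, and satisfies (3) with $\sigma=-1/8$.

At $\bar x$ we have $\omega(\bar x)=(-1,1)$, $F(\bar x)+\gamma\omega(\bar x)=0$ and $f_\gamma(\bar x)=\gamma>0$. By [13, Theorem 1], $\overline f_\gamma^\uparrow(\bar x,v)$ is then the maximum of $-\langle J^T\omega(\bar x),v\rangle$ over all limits $J$ of Jacobians of $F$ at points tending to $\bar x$. Both $A(\pi/2)$ and $A(-\pi/2)$ are such limits, because $A'(\pm\pi/2)=0$. Thus
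$$\overline f_\gamma^\uparrow(\bar x,v)\ge|v_1+v_2|\ge0\quad\forall v\in R^2.$$

Condition (5) is unchanged when $P$ is translated or a constant is subtracted from $F$. In two broad cases, it is exactly the condition for (6) to hold throughout this family of problems.

**Theorem 2** *Let $F:R^n\to R^n$ be locally Lipschitz, and let $\lambda,\gamma>0$. Assume that $P$ is bounded or that $F$ is $C^1$. The following are equivalent.*

(a) *$F$ is $P$-expansive on $R^n$ with modulus $\lambda$.*

(b) *For all $a,q\in R^n$, inequality (6) holds for VIP$(F-q,P+a)$.*

*Proof* Theorem 1 gives (a)⇒(b). Assume (b), and let $F$ be differentiable at $\tau$ with Jacobian $A$. Take $p,p'\in P$, $\nu\in N(p)$ and $\nu'\in N(p')$. Put
$$w=p-p',\qquad a=\tau-p',\qquad q=F(\tau)+\gamma w+\nu.$$
For VIP$(F-q,P+a)$, the maximizer in (2) at $\tau$ is $\tau+w$. By Danskin's theorem and the chain rule, the gap function, defined on $R^n$ by the same formula, has gradient $-(A^Tw+\nu)$ at $\tau$. Since $\langle\nu',y-\tau\rangle\le0$ for $y\in P+a$, its slope on $P+a$ is at most $\|A^Tw+\nu-\nu'\|$. So (b) shows that $A^T$ is $P$-expansive on $R^n$ with modulus $\lambda$.

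By Theorem 1, the linear map $A^T$ satisfies (b). Repeating the argument for this map, we find that
$$F'(\tau)\text{ is }P\text{-expansive on }R^n\text{ with modulus }\lambda\text{ wherever it exists.}\tag{15}$$

*Case 1: $F$ is $C^1$.* Let $C$ be a translate of $P$, with projection $\Pi_C$ and normal map $\Phi_C$. Let $0<\eta<\lambda$. By (15) and the continuity of $F'$, every point has a neighbourhood on which
$$\|\Phi_C(z)-\Phi_C(z')\|\ge(\lambda-\eta)\|\Pi_Cz-\Pi_Cz'\|.$$
As in (9), $\Phi_C$ is locally injective, and hence a local homeomorphism.

Let $z(t)$ be a continuous path on $[0,b)$ with $\Phi_C(z(t))=q_0+t(q_1-q_0)$. Then $\Pi_Cz(t)$ is Lipschitz with constant $\|q_1-q_0\|/\lambda$, since $\eta$ is arbitrary. The identity in (9) shows that $z(t)$ has a limit as $t\uparrow b$. By Proposition 1(i), $\Phi_C$ is a homeomorphism, and the same path estimate shows that $\Pi_C\circ\Phi_C^{-1}$ is $1/\lambda$-Lipschitz. Taking $C=P+(x-p)$ and the points $x+\nu$ and $y+\nu'$ gives (5).

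*Case 2: $P$ is bounded.* Suppose that (5) fails for some $x,y,p,p',\nu,\nu'$. After subtracting from $F$ a rank-one linear map of norm less than $\lambda$, we may assume that
$$F(x)+\nu=F(y)+\nu',\qquad x\ne y,$$
and that (15) holds with some modulus $\mu>0$. The locally Lipschitz map
$$H(z,a):=\big(F(\Pi z+a)+z-\Pi z,\ a\big)$$
of $R^{2n}$ then takes the same value at the distinct points $(p+\nu,x-p)$ and $(p'+\nu',x-p)$.

By the theorems of Rademacher and Fubini, for almost every $(z,a)$ both $\Pi'(z)$ and $A=F'(\Pi z+a)$ exist. At such a point, $\det H'(z,a)=\det\Phi_A'(z)$, where $\Phi_A$ is the normal map of $A$. By (9),
$$\|z_1-z_2\|\le(1+\|A-I\|/\mu)\,\|\Phi_A(z_1)-\Phi_A(z_2)\|.$$
The injective map $\Phi_A$ differs from the identity by a bounded map, so it has degree one. Hence
$$\det H'(z,a)\ge(1+\|A-I\|/\mu)^{-n}.$$
Since $\|A\|$ is locally bounded, Proposition 1(ii) shows that $H$ is open.

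The linear homotopy from $H$ to the identity is proper, because $P$ is bounded. So $H$ has degree one, and almost every point has exactly one preimage. But an open map that is not injective has a nonempty open set of points with at least two preimages. This is a contradiction. □

**Remark 1** The assumption that $P$ is bounded or $F$ is $C^1$ cannot simply be dropped. On $P=R^2$, viewed as the complex plane, let $F(x)=x^2/|x|$ and $F(0)=0$. Away from $0$, the Jacobian has singular values $1$ and $2$, and each circle centred at $0$ is mapped onto itself. So (b) holds with $\lambda=1$, although $F$ is not injective.

## 5 Error bound results

We need a second estimate, in the direction $\omega(\tau)$. For strongly monotone, locally Lipschitz maps it is inequality (50) of [13]. An implicit step removes the Lipschitz assumption.

**Lemma 4** *Let $F$ be continuous and satisfy (3) with $\sigma\in R$. Then, for every $\tau\in P$,*
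$$\overline f_\gamma^\uparrow(\tau,\omega(\tau))\le-f_\gamma(\tau)-\Big(\sigma-\frac\gamma2\Big)\|\omega(\tau)\|^2.\tag{16}$$

*Proof* For $y\in P$ near $\tau$ and small $t>0$, the continuous map
$$x\mapsto\frac{y+t(x+\omega(x))}{1+t}$$
sends $P\cap(\tau+B)$ into itself. By Brouwer's theorem it has a fixed point $x$, and then $x=y+tu$ with $u=\omega(x)$. As $(y,t)\to(\tau,0)$, we have $x\to\tau$ and $u\to\omega(\tau)$.

By (3),
$$-\langle F(y),u\rangle\ge-\langle F(x),u\rangle+\sigma t\|u\|^2=f_\gamma(x)+\Big(\frac\gamma2+\sigma t\Big)\|u\|^2.$$
Using $p=x+u=y+(1+t)u$ in the definition of $f_\gamma(y)$, we obtain
$$f_\gamma(y)\ge(1+t)\Big[f_\gamma(x)+t\Big(\sigma-\frac\gamma2\Big)\|u\|^2\Big].$$
Therefore
$$\frac{f_\gamma(y+tu)-f_\gamma(y)}t\le-f_\gamma(x)-(1+t)\Big(\sigma-\frac\gamma2\Big)\|u\|^2,$$
and (16) follows in the limit. □

**Definition 2** For $\lambda,\gamma>0$ and $\sigma\le\lambda$, define $\kappa=\kappa(\lambda,\sigma,\gamma)>0$ by
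$$\kappa^2:=\begin{cases}\dfrac{\lambda^2}{2\gamma+4(\lambda-\sigma)},&\gamma\ge2\sigma-\lambda,\\[2ex]\sigma-\dfrac\gamma2,&\gamma<2\sigma-\lambda.\end{cases}$$

By Lemma 1(i), requiring $\sigma\le\lambda$ loses nothing. Every $L$-Lipschitz map satisfies (3) with $\sigma=-L$.

**Theorem 3** *Let $F$ be continuous and $P$-expansive with modulus $\lambda$, and let (3) hold with some real $\sigma\le\lambda$. Let $\gamma>0$. Then VIP$(F,P)$ has a unique solution $x^*$, and the following hold for every $\tau\in P\setminus\{x^*\}$.*

(i) $|\nabla\sqrt{f_\gamma}|(\tau)\ge\kappa$.

(ii) *For each $r\in(0,\|\tau-x^*\|]$,*
$$\min_{y\in P\cap(\tau+rB)}\sqrt{f_\gamma(y)}\le\sqrt{f_\gamma(\tau)}-\kappa r.\tag{17}$$
*In particular, $\kappa\|\tau-x^*\|\le\sqrt{f_\gamma(\tau)}$.*

(iii) *If $\sigma=\lambda$, then $\overline f_\gamma^\uparrow\big(\tau,\omega(\tau)/\|\omega(\tau)\|\big)\le-2\kappa\sqrt{f_\gamma(\tau)}$.*

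*Proof* Existence and uniqueness are in Lemma 1(iii). Put $w=\|\omega(\tau)\|>0$. We claim that
$$s\ge\lambda w\quad\text{and}\quad f_\gamma(\tau)\le sw+\Big(\frac\gamma2-\sigma\Big)w^2\tag{18}$$
together imply $s\ge2\kappa\sqrt{f_\gamma(\tau)}$. We may assume that $s$ is finite.

If $\gamma\ge2\sigma-\lambda$, the quadratic $t\mapsto st+(\gamma/2-\sigma)t^2$ is nondecreasing on $[0,s/\lambda]$. Hence
$$f_\gamma(\tau)\le\frac{s^2(\gamma+2\lambda-2\sigma)}{2\lambda^2}=\frac{s^2}{4\kappa^2}.$$
If $\gamma<2\sigma-\lambda$, the quadratic is concave, and its maximum on $R$ is $s^2/(4\sigma-2\gamma)=s^2/(4\kappa^2)$. This proves the claim.

By Theorem 1, Lemma 4 and (8), the number $s=|\nabla f_\gamma|(\tau)$ satisfies (18). Since $|\nabla\sqrt{f_\gamma}|(\tau)=s/(2\sqrt{f_\gamma(\tau)})$, we obtain (i).

If $\sigma=\lambda$, take $s=-\overline f_\gamma^\uparrow(\tau,\omega(\tau)/w)$ instead. Lemma 4 gives the second inequality in (18). The first follows from the second, because $f_\gamma(\tau)\ge\gamma w^2/2$. This proves (iii).

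For (ii) we use the usual passage from slopes to error bounds (cf. [2]). Let $0<\kappa'<\kappa$, and let $y$ minimize $\sqrt{f_\gamma}+\kappa'\|\cdot-\tau\|$ on $P\cap(\tau+rB)$. If $\|y-\tau\|<r$, then $y\ne x^*$ and $|\nabla\sqrt{f_\gamma}|(y)\le\kappa'$, contrary to (i). So $\|y-\tau\|=r$, and $\sqrt{f_\gamma(y)}+\kappa'r\le\sqrt{f_\gamma(\tau)}$. Letting $\kappa'\uparrow\kappa$ gives (17). The error bound is the case $r=\|\tau-x^*\|$. □

**Remark 2** Every Fréchet subgradient of $\overline f_\gamma$ at $\tau$ has norm at least $|\nabla f_\gamma|(\tau)$. Taking limits in (i), we obtain for the limiting subdifferential the global Kurdyka–Łojasiewicz inequality
$$\operatorname{dist}(0,\partial\overline f_\gamma(\tau))\ge2\kappa\sqrt{f_\gamma(\tau)}\quad\forall\tau\in P.$$

**Remark 3** By Lemma 1(i), Theorem 3 applies with $\sigma=\lambda$ to every continuous strongly monotone map. Then $\kappa\ge\iota$, with strict inequality exactly when $\gamma<2\lambda$, so Theorem 3 contains [13, Theorem 2]. In this case the error bound alone is elementary: it follows by restricting $p$ in (2) to the segment $[\tau,x^*]$. The value $\lambda-\gamma/2$ is classical (cf. [18]).

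**Proposition 3** *For any $\lambda,\gamma>0$ and $\sigma\le\lambda$, no assertion of Theorem 3 holds with a larger constant in place of $\kappa$, even for linear maps on $P=R^2_+$.*

*Proof* Each assertion implies the error bound with the same constant, so it suffices to treat that bound. Let $\lambda'>\lambda$, $\beta=\lambda'-\sigma>0$ and $\delta>0$. Put $F(x)=Ax$, where
$$A=\begin{pmatrix}\lambda'&-2\beta/\delta\\0&\sigma+\beta/\delta^2\end{pmatrix}.$$
Then $\langle Av,v\rangle=\sigma\|v\|^2+\beta(v_1-v_2/\delta)^2$, so (3) holds. The modulus in Lemma 1(iv) tends to $\lambda'$ as $\delta\downarrow0$. Thus, for small $\delta$, $F$ is $P$-expansive with modulus $\lambda$, and $x^*=0$.

At $\tau=(a,\delta)$ with $a>0$, we have $F(\tau)=(\lambda'a-2\beta,\ \sigma\delta+\beta/\delta)$. The second component is positive for small $\delta$. Maximizing in (2) one coordinate at a time gives
$$f_\gamma(\tau)\le\max_{t\le a}\Big\{(\lambda'a-2\beta)t-\frac\gamma2t^2\Big\}+\beta+\sigma\delta^2.$$

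If $\gamma\ge2\sigma-\lambda$, take $a=(\gamma+2\beta)/\lambda'$. The maximum is then at most $\gamma/2$, and
$$\limsup_{\delta\downarrow0}\frac{f_\gamma(\tau)}{\|\tau\|^2}\le\frac{\lambda'^2}{2\gamma+4\beta}.$$
The right-hand side tends to $\kappa^2$ as $\lambda'\downarrow\lambda$.

If $\gamma<2\sigma-\lambda$, choose $\lambda'$ with $\gamma<2\sigma-\lambda'$ and take $a=1$. The maximum is attained at $t=1$, and the upper limit is at most $2\sigma-\lambda'-\gamma/2+\beta=\kappa^2$. □

Since $\kappa\to0$ as $\sigma\to-\infty$, $P$-expansiveness alone gives no error bound whose constant depends only on $\lambda$ and $\gamma$.

## 6 A descent method

The method of [13] searches along $\omega(\tau)$. Under our assumptions this can be a direction of ascent, as $F(x)=-x$ on $P=R^n$ shows. We keep an Armijo test on $\sqrt{f_\gamma}$, but draw the directions from a dense sequence, as in direct search methods [1].

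**Algorithm**

*Step 1.* Choose $\rho\in(0,1)$, a radius $\bar r>0$, a sequence $(u_j)_{j\ge0}$ dense in $B$, and $\tau_0\in P$. Put $k=0$.

*Step 2.* Stop if $f_\gamma(\tau_k)=0$.

*Step 3.* Find the least integer $m_k\ge0$ such that, for some $0\le i,j\le m_k$,
$$\sqrt{f_\gamma\big(\Pi(\tau_k+\bar r\rho^iu_j)\big)}<\sqrt{f_\gamma(\tau_k)}-\frac\kappa2\bar r\rho^i.\tag{19}$$

*Step 4.* For one such pair, put $\tau_{k+1}=\Pi(\tau_k+\bar r\rho^iu_j)$. Increase $k$ by one and go to Step 2.

**Theorem 4** *Under the assumptions of Theorem 3, Step 3 always terminates. The iterates either reach $x^*$ or converge to it, and*
$$\sum_k\|\tau_{k+1}-\tau_k\|\le\frac2\kappa\sqrt{f_\gamma(\tau_0)},\qquad\|\tau_k-x^*\|\le\frac1\kappa\sqrt{f_\gamma(\tau_k)}.$$

*Proof* Let $\tau\in P\setminus\{x^*\}$, and choose $i$ with $\bar r\rho^i\le\|\tau-x^*\|$. By (17), density and continuity, some $j$ satisfies (19) with $\tau$ in place of $\tau_k$. The same pair works on a neighbourhood of $\tau$ in $P$. So the integer in Step 3 is finite and locally bounded on $P\setminus\{x^*\}$.

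For the accepted pair,
$$\|\tau_{k+1}-\tau_k\|\le\bar r\rho^i\le\frac2\kappa\Big(\sqrt{f_\gamma(\tau_k)}-\sqrt{f_\gamma(\tau_{k+1})}\Big).$$
Summation gives the first estimate, so an infinite sequence of iterates converges. If its limit were not $x^*$, then $(m_k)$ would be bounded. By (19), $\sqrt{f_\gamma}$ would then decrease by a fixed positive amount at every step, which is impossible. The second estimate is Theorem 3(ii). □

**Remark 4** The radius $\bar r$ may be arbitrarily small, so a purely local search solves the problem from any starting point. We do not claim a bound on the number of trial points in Step 3.
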